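# The k-Edge Connected Hop-Constrained Network Design Problem with Many Sources: Partition Inequalities and Their Tightness

Claude

*Autonomous unpublished manuscript*

Fix integers $k,L\ge2$. Given a weighted graph and a set of pairs of nodes, called demands, one seeks a cheapest subgraph that joins every demand by $k$ edge-disjoint paths of at most $L$ edges. For $k=2$ and demands rooted at one node, Huygens, Labbé, Mahjoub and Pesneau proved a partition inequality with coefficient $1+1/L$, and used it to solve the problem on complete graphs with unit costs. We treat demands with many sources. Suppose that a partition has $p$ classes and that any two disjoint families of $w$ classes are linked by a demand. We prove that every solution has at least $(k/2+1/\beta)p-O(w)$ edges between the classes, where $\beta=\beta(k,L)$ is given by an explicit recurrence and $\beta(2,L)=\lfloor2L/3\rfloor$. The coefficient is best possible for all $k$ and $L$. Indeed, on complete graphs with unit costs (and parallel edges if $L\le3$), the optimum is $(k/2+1/\beta)n+O(\log n)$ for almost every demand set on $n$ nodes. When all pairs are demands, the error is $O(1)$ if $k=2$, if $L\le4$, or if $k$ and $L$ are both odd. In the other all-pairs cases we give bounds that need not match.

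**Keywords:** network design; edge connectivity; hop-constraints; multiple sources; partition inequalities; extremal graphs

## 1. INTRODUCTION

Consider a graph $G=(N,E)$, a set $D$ of pairs of distinct nodes, called *demands*, and two integers $k,L\ge2$. An *$L$-path* is a path with at most $L$ edges. A set $F\subseteq E$ is a *solution* if $(N,F)$ contains $k$ edge-disjoint $L$-paths between the two nodes of every demand. Given edge costs, the *$k$-edge connected Hop-constrained Network Design Problem* ($k$HNDP) asks for a solution of minimum cost. The demands are *rooted* if they all share a node. The model describes communication networks that must keep short routes after $k-1$ link failures.

The central polyhedral tool of Huygens et al. [8] for $k=2$ is the rooted-partition inequality. Let $(V_0,\dots,V_p)$ be a partition of $N$ with $s\in V_0$, in which every other class contains a node forming a demand with $s$. Then every solution has at least $p+\lceil p/L\rceil$ edges between the classes [8, Theorem 6]. This settles the rooted problem on complete graphs with unit costs [8, Theorem 2]. The authors report that their inequalities help little on random instances with arbitrary demands, and they propose the case of multiple sources for further study.

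This article addresses that case for all $k$ and $L$. Call a partition *$w$-joined*, where $w\ge1$, if any two disjoint families of $w$ classes are linked by a demand. We prove that every solution has at least
$$\gamma p-Cw,\qquad \gamma=\frac k2+\frac1{\beta(k,L)},$$
edges between the classes of a $w$-joined partition with $p$ classes. Here $C$ depends only on $k$ and $L$. For $k=2$, the coefficient rises from $1+1/L$ to $1+1/\lfloor2L/3\rfloor$.

We then consider complete graphs with unit costs, allowing parallel edges when $L\le3$. For random demands of fixed density in $(0,1)$ on $n$ nodes, the optimum is $\gamma n+O(\log n)$ with probability tending to 1. Thus $\gamma$ cannot be increased. If $k=2$, or $L\le4$, or $kL$ is odd, we also solve the all-pairs problem up to an additive constant.

Formulations in the design variables are known for $k=2$ and $L\le4$ [8–10]. Formulations for general $k$ and $L\le3$ appear in [2]. Valid inequalities and branch-and-cut algorithms for general $k$, with emphasis on small $L$, are studied in [3] for edge-disjoint paths and in [4] for node-disjoint paths.

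In extremal graph theory, Faudree et al. [6, 7] study graphs in which every two nodes are joined by $k$ node-disjoint $L$-paths, and [7] gives bounds on their minimum size. Our lower bound applies to these graphs as well. There is also an older literature on the size of graphs whose diameter stays small after deletions; see [1, Chapter IV]. Its sharp results mostly concern one deletion or small diameters, so our all-pairs cases $k=2$ and $L\le4$ may overlap with it. We know of no earlier determination of the coefficient for $k\ge3$ and $L\ge5$, or for random demands.

The lower bound is a discharging argument. Setting aside the nodes of large degree is usual in problems on diameters, and our choice of a set of roots imitates the proof of the sunflower lemma [5]. For $k=2$, the tight networks are cycles through a common node, as in [8], but with a different length. For $k\ge3$, we use the classical device of covering graphs of large girth.

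Graphs are finite and loopless, and may have parallel edges. Two parallel edges form a cycle. We write $\delta(v)$ for the set of edges at $v$, $d(v)$ for its size, $E(X)$ for the set of edges inside $X$, and $[X,Y]$ for the set of edges between disjoint sets $X$ and $Y$. For a partition $\Pi$, the set of edges between different classes is $\Delta_\Pi$. We put $x(F)=\sum_{e\in F}x(e)$, and call an inequality *valid* if the incidence vectors of all solutions satisfy it. Throughout, $m=\lfloor L/2\rfloor$, and implicit constants may depend on $k$ and $L$.

Section 2 defines $\beta$ and proves a counting lemma. Section 3 establishes the partition inequality. Section 4 constructs the networks that attain it, and Section 5 lists what remains open.

## 2. WEIGHTS AND LEVELS

A *shape* is a triple of integers $(M,r,h)$ with $1\le r\le M$ and $2\le h\le k$. With a shape we associate weights $g_1,\dots,g_M$ and a function $\varphi$ on $\{1,\dots,M+1\}^2$. For $a\le b$, let
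$$\varphi(a,b)=\sum_{i=0}^{b-a-1}g_{a+\lfloor i/2\rfloor},\qquad \varphi(b,a)=-\varphi(a,b).\tag{1}$$
Thus $\varphi(a,b)$ is the sum of the first $b-a$ terms of $g_a,g_a,g_{a+1},g_{a+1},\dots$. Set $g_a=0$ for $a>r$, and
$$2g_a=2+(h-2)\varphi(a+1,M)+(k-h)\varphi(a+1,M+1)\qquad\text{for }a\le r.\tag{2}$$
For $a=M$, equation (2) says that $g_M=2/h$. For $a<M$, it expresses $g_a$ in terms of later weights. Hence the weights are well defined. Put
$$\alpha=\alpha(M,r,h)=\varphi(1,M+1),\qquad \alpha'=\varphi(2,M+1).$$

**Lemma 1.** *For every shape, the following hold.*

*(i) $g_1\ge\dots\ge g_M\ge0$.*

*(ii) $\varphi$ is nonincreasing in its first argument and nondecreasing in its second.*

*(iii) $\varphi(a,b+1)+\varphi(b,a+1)=2g_a$ for $1\le a\le b\le M$.*

*(iv) $\alpha'\ge0$ and $\alpha-\alpha'\ge g_1\ge2/k$.*

**Proof.** Note that $0\le g_M\le1$. Let $a<M$ and suppose that $g_{a+1}\ge\dots\ge g_M\ge0$. If $a>r$, then $g_a=g_{a+1}=0$. Otherwise $g_a\ge1$, which gives $g_a\ge g_{a+1}$ if $a+1>r$ or $a+1=M$. In the remaining case, termwise comparison in (1) gives $\varphi(a+1,b)\ge\varphi(a+2,b)$ for $b=M,M+1$. Then (2) gives $g_a\ge g_{a+1}$. This proves (i).

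By (i), for $a<b$ we have $\varphi(a,b)\ge\varphi(a+1,b)$ and $\varphi(a,b)\ge\varphi(a,b-1)$. Antisymmetry yields (ii).

For $a=b$, both terms in (iii) equal $g_a$. For $a<b$, use $\varphi(a,b+1)=2g_a+\varphi(a+1,b)$.

Finally, the $i$th term of $\alpha'$ is at most the $(i+1)$th term of $\alpha$, and $g_1\ge2/h$. This gives (iv). ∎

We can now define the constant of this article:
$$\beta=\beta(k,L)=\begin{cases}\lfloor2L/3\rfloor&\text{if }k=2,\\ \alpha(1,1,k)&\text{if }k\ge3\text{ and }L=2,\\ \alpha(m,m,\lceil k/2\rceil)&\text{if }k\ge3\text{ and }L\text{ is odd},\\ \alpha(m,m-1,k-1)&\text{if }k\ge3\text{ and }L\ge4\text{ is even}.\end{cases}\tag{3}$$
By Lemma 1, $\beta\ge2/k$, so $\gamma=k/2+1/\beta\le k$.

TABLE 1. Values of $\beta(k,L)$. The number $\beta^*$ of Theorem 3 is shown in parentheses where it differs.

| $k$ | $L=2$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
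| 2 | 1 | 2 | 2 | 3 | 4 | 4 | 5 |
| 3 | 2/3 | 1 | 2 | 3 | 5 (4) | 13/2 | 11 (8) |
| 4 | 1/2 | 1 | 2 | 4 (8/3) | 6 (5) | 12 (22/3) | 18 (14) |
| 5 | 2/5 | 2/3 | 2 | 10/3 | 7 (6) | 12 | 27 (22) |

Let the nodes of a graph be split into three sets $R,U,W$, possibly empty. A walk is *nonbacktracking* if consecutive edges are distinct. It is *admissible* if it is nonbacktracking, starts in $R\cup U$, and has all its other nodes in $W$. Its *cost* is its length, increased by 1 if it starts in $U$.

For $v\in W$ and $e\in\delta(v)$, the *level* $\lambda(e,v)$ is the least cost of an admissible walk that ends by entering $v$ through $e$. It is $\infty$ if there is no such walk. If $u$ is the other end of $e$, then
$$\lambda(e,v)=\begin{cases}1&\text{if }u\in R,\\2&\text{if }u\in U,\\1+\min\{\lambda(f,u):f\in\delta(u)\setminus\{e\}\}&\text{if }u\in W.\end{cases}\tag{4}$$
Let $b_1(v)\le b_2(v)\le\cdots$ be the levels at $v$, with $b_i(v)=\infty$ for $i>d(v)$. We say that $W$ *fits* the shape $(M,r,h)$ if every $v\in W$ satisfies
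$$d(v)\ge k,\qquad b_1(v)\le r,\qquad b_h(v)\le M.$$

**Lemma 2.** *If $W$ fits $(M,r,h)$, then*
$$\alpha\,|[R,W]|+\alpha'\,|[U,W]|+\alpha'\sum_{v\in W}(d(v)-k)\ge2|W|.\tag{5}$$

**Proof.** Put $\bar\lambda=\min\{\lambda,M+1\}$. For $v\in W$ and an edge $e=uv$, define the *income* of $v$ on $e$ to be $\varphi(\bar\lambda(e,v),\bar\lambda(e,u))$ if $u\in W$, and $\varphi(\bar\lambda(e,v),M+1)$ otherwise. The two incomes on an edge inside $W$ cancel. Hence the sum of all incomes is $\alpha|[R,W]|+\alpha'|[U,W]|$.

Fix $v\in W$, and list its edges $e_1,\dots,e_d$ by nondecreasing level. Put $a=b_1(v)\le r$ and $b=b_2(v)\le M$. By (4), the second argument of $\varphi$ is at least $b+1$ on $e_1$ and at least $a+1$ on the other edges. The first argument is $a$ on $e_1$, is $b$ on $e_2$, is at most $M$ on $e_3,\dots,e_h$, and is at most $M+1$ on the rest. By Lemma 1(ii), the total income of $v$ is at least
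$$\varphi(a,b+1)+\varphi(b,a+1)-(h-2)\varphi(a+1,M)-(d-h)\varphi(a+1,M+1).$$
By Lemma 1(iii) and (2), this equals $2-(d-k)\varphi(a+1,M+1)$, which is at least $2-(d-k)\alpha'$. Summing over $v$ proves (5). ∎

For $k=2$ and the shape $(L,L,2)$ we have $\alpha=L$. Applied after contracting the classes of a rooted partition, with $R=\{s\}$ and $U=\emptyset$, Lemma 2 therefore implies [8, Theorem 6]. With many sources, the levels will instead satisfy the following coupled condition.

**Lemma 3.** *Let $W\ne\emptyset$ and $\ell_i=\max_{v\in W}b_i(v)$. Suppose that*
$$\ell_i+\ell_{k+1-i}\le L\qquad\text{for }i=1,\dots,k.\tag{6}$$
*Then $W$ fits a shape with $\alpha\le\beta$.*

**Proof.** Since $\ell_k$ is finite, all degrees in $W$ are at least $k$.

If $k=2$, then $W$ fits $(\ell_2,\ell_1,2)$. For this shape $g_a=1$ when $a\le\ell_1$, so
$$\alpha=\min\{\ell_2,2\ell_1\}\le\lfloor2(\ell_1+\ell_2)/3\rfloor\le\beta.$$

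Let $k\ge3$. As the $\ell_i$ are nondecreasing, (6) gives $\ell_i\le m$ for $i\le\lceil k/2\rceil$. This settles the case of odd $L$. For $L=2m$, we distinguish two cases.

CASE 1. $\ell_1\le m-1$, and hence $m\ge2$. If $\ell_2=m$, then $\ell_{k-1}\le m$ by (6). If $\ell_2\le m-1$, then all levels are at most $m$ by (4). Either way, $W$ fits $(m,m-1,k-1)$.

CASE 2. $\ell_1=m$. Then $\ell_k\le m$, and $W$ fits $(m,m,k)$. If $m=1$, we are done. Otherwise, let $g,\varphi$ belong to this shape and let $\tilde g,\tilde\varphi$ belong to $(m,m-1,k-1)$. For $a\le m-1$,
$$2g_a=2+(k-2)\varphi(a+1,m),\qquad 2\tilde g_a\ge2+(k-2)\tilde\varphi(a+1,m).$$
Only indices from $a+1$ to $m-1$ occur on the right. Downward induction gives $g_a\le\tilde g_a$ for $a\le m-1$. As $m\ge2$, the sum $\varphi(1,m+1)$ involves no index above $m-1$. Hence $\alpha(m,m,k)\le\beta$. ∎

## 3. VALID INEQUALITIES

An instance with many sources has no given root. The proof below finds, in any solution, a set $R$ that can serve as one. All but $O(w)$ of its nodes are paid for by the edges inside it.

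**Theorem 1.** *For all $k,L\ge2$ there is a constant $C=C(k,L)$ such that, for every $w$-joined partition $\Pi$ of $N$ into $p$ classes, the inequality*
$$x(\Delta_\Pi)\ge\Big(\frac k2+\frac1{\beta(k,L)}\Big)p-Cw\tag{7}$$
*is valid for the $k$HNDP.*

**Proof.** Let $F$ be a solution. Contract each class in $(N,F)$ and delete loops. The resulting graph $H$ has $p$ nodes and $|F\cap\Delta_\Pi|$ edges, and all notation below refers to it. Call two nodes of $H$ a demand if their classes are linked by one. Contraction does not lengthen paths, so:

(∗) After the deletion of at most $k-1$ edges of $H$, every demand is still joined by an $L$-path.

Put
$$\tau=\lceil k(\beta k+2)/2\rceil,\qquad \nu=(\tau+1)^L,\qquad q=(5k\nu+1)w.$$
A node is *light* if its degree is at most $\tau$, and *heavy* otherwise. For a light node $v$, let $B(v)$ be the set of last nodes of the $L$-paths from $v$ in which all nodes, except possibly the last, are light. Then $v\in B(v)$ and $|B(v)|\le\nu$.

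Choose a node set $R_0$, possibly empty, that maximizes $|E(R_0)|-k|R_0|$. Comparison with $\emptyset$ and with $R_0\cup Y$ gives
$$|E(R_0)|\ge k|R_0|,\qquad |E(Y)|\le k|Y|\quad\text{whenever }Y\cap R_0=\emptyset.\tag{8}$$

For a set $R\supseteq R_0$, let $U$ and $W$ be the sets of heavy and of light nodes outside $R$. This defines levels. For $1\le i\le k$ and $1\le\ell\le L$, put
$$X_{i,\ell}=\{v\in W:b_i(v)\ge\ell\}.$$
A *packing* is a subset of $W$ whose members have pairwise disjoint sets $B(v)\setminus R$.

**Claim 1.** There is $R\supseteq R_0$, with $|R\setminus R_0|\le kL\nu^2q$, for which every nonempty $X_{i,\ell}$ contains a packing of $q$ nodes.

*Proof.* Enlarging $R$ does not increase the levels at the nodes that remain in $W$. Indeed, an admissible walk can be restarted at its last node in the new set $R\cup U$ without increasing its cost. So the sets $X_{i,\ell}$ can only shrink.

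Start with $R=R_0$. While some nonempty $X_{i,\ell}$ has no packing of $q$ nodes, take a maximal packing in it and add the sets $B(v)$ of its members to $R$. This adds fewer than $q\nu$ nodes. By maximality, it decreases $|B(v)\setminus R|$ for every $v$ that was in $X_{i,\ell}$.

After $\nu$ steps for the same pair $(i,\ell)$, a node $v$ still in $X_{i,\ell}$ would have $B(v)\subseteq R$. This is impossible, since $v\in B(v)\cap W$. Thus there are at most $kL\nu$ steps. □

Fix this $R$. Say that $v,v'\in W$ *conflict* if $B(v)\setminus R$ and $B(v')\setminus R$ share a node or are joined by an edge. In particular, every node conflicts with itself.

**Claim 2.** If $X$ and $X'$ are packings of $q$ nodes, there is a demand $\{v,v'\}$ with $v\in X$ and $v'\in X'$ whose nodes do not conflict.

*Proof.* Let $Y$ be the union of the sets $B(v)\setminus R$ over $v\in X\cup X'$. By (8), $Y$ spans at most $2kq\nu$ edges. A node of $Y$ belongs to at most one set from each packing. Hence shared nodes cause at most $q\nu$ conflicts in $X\times X'$, and each edge inside $Y$ causes at most two. In total there are at most $5k\nu q$ conflicts.

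The $w$ nodes of $X$ with the fewest conflicts thus have at most $5k\nu w$ conflicts together. So $w$ nodes of $X'$ conflict with none of them. These two sets of $w$ nodes are disjoint, and a demand links them because $\Pi$ is $w$-joined. □

**Claim 3.** If $v,v'\in W$ form a demand and do not conflict, then $b_i(v)+b_{k+1-i}(v')\le L$ for $i=1,\dots,k$.

*Proof.* By (∗), both degrees are at least $k$. Delete $i-1$ edges of lowest level at $v$ and $k-i$ edges of lowest level at $v'$. By (∗), an $L$-path $Q$ from $v$ to $v'$ remains. It meets $R\cup U$, for otherwise $v'\in B(v)\setminus R$, which is a conflict.

Let $y$ and $y'$ be the first and last nodes of $Q$ in $R\cup U$. Then $y\in B(v)$ and $y'\in B(v')$. Put $\varepsilon=1$ if $y\in U$ and $\varepsilon=0$ otherwise, and define $\varepsilon'$ likewise for $y'$. The subpaths from $y$ to $v$ and from $y'$ to $v'$ are admissible, and they end with edges that were not deleted. Therefore
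$$b_i(v)\le|Q[v,y]|+\varepsilon,\qquad b_{k+1-i}(v')\le|Q[y',v']|+\varepsilon',$$
where $|Q[\cdot,\cdot]|$ denotes the length of a subpath.

It remains to see that $|Q[y,y']|\ge\varepsilon+\varepsilon'$. If exactly one of $y,y'$ is in $U$, they are distinct. If both are, they are distinct and nonadjacent, since $v$ and $v'$ do not conflict. □

Suppose that $W\ne\emptyset$, and let $\bar\ell_i=\min\{L,\ell_i\}$, with $\ell_i$ as in Lemma 3. The sets $X_{i,\bar\ell_i}$ are nonempty, so the three claims give $\bar\ell_i+\bar\ell_{k+1-i}\le L$. Levels are positive, so $\bar\ell_i<L$ and $\bar\ell_i=\ell_i$. By Lemma 3, $W$ fits a shape with $\alpha\le\beta$. If $W=\emptyset$, the same is true of the shape $(1,1,k)$.

Let $\mu$ be the number of edges of $H$ not inside $R$. Counting ends of edges gives
$$2\mu\ge|[R,W]|+\sum_{v\in U\cup W}d(v).$$
Using Lemma 2 and $|[U,W]|\le\sum_{u\in U}d(u)$, we obtain
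$$\begin{aligned}\alpha\,(2\mu-k|U\cup W|)&\ge\alpha|[R,W]|+\alpha'\sum_{v\in W}(d(v)-k)+\alpha\sum_{u\in U}(d(u)-k)\\&\ge2|W|+\sum_{u\in U}\big((\alpha-\alpha')d(u)-\alpha k\big)\\&\ge2|W|+2|U|.\end{aligned}$$
The last step follows from Lemma 1(iv) and the choice of $\tau$. Hence $\mu\ge\gamma(p-|R|)$.

By (8), there are at least $k|R_0|\ge\gamma|R_0|$ further edges inside $R$. So $H$ has at least $\gamma p-\gamma|R\setminus R_0|$ edges. By Claim 1, (7) holds with $C=k^2L\nu^2(5k\nu+1)$. ∎

Only (∗) was used. Thus (7) also holds under the weaker requirement that an $L$-path survive any $k-1$ edge failures.

## 4. COMPLETE GRAPHS WITH UNIT COSTS

In this section $G$ is complete and all costs are 1. If $L\le3$, we also assume that any two nodes are joined by at least $k$ parallel edges. The demands lie in a set $T\subseteq N$ of $n\ge k+1$ nodes, and $\operatorname{opt}(D)$ denotes the optimum.

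Put the nodes of $T$ in different classes and distribute the other nodes among these classes. Theorem 1 then gives
$$\operatorname{opt}(D)\ge\gamma n-Cw\tag{9}$$
whenever any two disjoint $w$-subsets of $T$ are linked by a demand.

Our networks consist of copies of one graph, glued at a node $s$. A *fan* at $v$ is a family of $k$ edge-disjoint paths from $v$ to $s$. It has shape $(M,r,h)$ if its shortest path has length at most $r$, its $h$ shortest paths have length at most $M$, and all have length at most $M+1$. A *block* of this shape is a graph on a node set $\{s\}\cup Z$, with $Z\neq\emptyset$, such that:

- it has exactly $(k/2+1/\alpha)|Z|$ edges;
- every node of $Z$ has degree $k$ and a fan of this shape;
- every cycle avoiding $s$ has more than $kL$ edges.

**Lemma 4.** *Every shape $(M,r,h)$ with $M\le L$ and $r\ge M-1$ has a block. If $M\ge2$, it has a block without parallel edges.*

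**Proof.** We first build a graph with the right degrees and number of edges, in which the $k$ edges at each node $v\ne s$ start nonbacktracking walks to $s$ of the required lengths. We then remove the short cycles.

If $M=1$, take two nodes joined by $k-h$ edges, and join each of them to $s$ by $h$ edges. As $\alpha=2/h$, this graph is as required.

Let $M\ge2$. Nodes will have *heights*, and they will carry *stubs*, that is, places for future edges. Each stub has type $M$ or $M+1$. Start with one node of height 1, joined to $s$, with $h-1$ stubs of type $M$ and $k-h$ stubs of type $M+1$.

For $a=1,\dots,M-1$ in turn, take two copies of the current graph sharing only $s$. Connect every stub of type $t$ at height $a$ to its copy by a new path of $t-a$ edges, called an *ear*. Give the $i$th inner node of the ear the height $a+\min\{i,t-a-i\}$, together with $h-2$ stubs of type $M$ and $k-h$ stubs of type $M+1$.

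The stubs of type $M+1$ at height $M-1$ are treated differently.

- If $r=M-1$, join each of them to its copy by one edge.
- If $r=M$, leave them until the end. Then take $h$ copies of the graph sharing $s$, and join the $h$ copies of each such stub to a new node of height $M$ with $k-h$ stubs of type $M+1$. Finally take two copies again, and join each remaining stub to its copy by one edge.

Inner nodes of ears made at step $a$ have heights between $a+1$ and $M-1$. So all stubs are used, and all degrees other than $d(s)$ equal $k$.

To count the nodes, give value 1 to each node other than $s$, and value $\varphi(a+1,t)/2$ to each unused stub of type $t$ at height $a$. By (2), an inner node of height $j$ and its stubs have total value $g_j$. The inner nodes of an ear have heights $a+1,a+1,a+2,\dots$. With their stubs they have value $\varphi(a+1,t)$, which is the value of the two stubs that the ear uses. The exceptional stubs have value $0$ if $r=M-1$ and $1/h$ if $r=M$, and stubs at height $M$ have value 0.

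Thus no operation changes the ratio of the total value to $d(s)$. Initially this ratio is $g_1+\varphi(2,M)/2=\alpha/2$. If the final graph has $z$ nodes besides $s$, then $d(s)=2z/\alpha$, and there are $(k/2+1/\alpha)z$ edges.

Every node of height $a$ has a *descent*, a path of length $a$ to $s$ along which the height decreases. The required walks are as follows.

- A node of height 1 uses its edge to $s$.
- An inner node of an ear of type $t$ follows this ear in either direction and then descends. Both walks have length at most $t-1\le M$. The shorter has length equal to the height of the node, which is at most $r$.
- From a stub of type $t$ that received an ear, cross the ear and descend. The length is $t$.
- From an exceptional stub, reach another node of height $M-1$ in one or two steps and descend. The length is at most $M+1$.
- A node of height $M$ moves to any neighbor and descends. This gives $h$ walks of length $M=r$ and $k-h$ walks of length $M+1$.

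All these walks are nonbacktracking, and their lengths agree with the shape.

Now, for any $M\ge1$, let $K$ be the graph obtained by deleting $s$. Form the covering graph whose nodes are the pairs $(v,\xi)$, where $\xi$ is a vector over $\mathbb Z_2$ indexed by the edges of $K$. Each edge $e=uv$ gives edges from $(u,\xi)$ to $(v,\xi+\mathbf 1_e)$. A cycle in the cover projects to a closed nonbacktracking walk that uses every edge an even number of times. The edges of this walk contain a cycle of $K$, so the girth at least doubles. Repeat until it exceeds $kL$, and join each node lying over $v$ to $s$ by as many edges as $v$ had.

The degrees, the number of edges per node other than $s$, and the walks are preserved. With their last edges removed, the $k$ walks at a node have length at most $M$. As the girth exceeds $2M$, they are paths that meet only at their first node. Hence the full walks form a fan. If $M\ge2$, no node has two edges to $s$, so there are no parallel edges. ∎

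For $k\ge3$, call the shape used in (3) *optimal*. For $k=2$, the optimal shape is $(\beta,\lceil\beta/2\rceil,2)$. It has $\alpha=\beta$, and a cycle through $s$ with $\beta$ other nodes is a block for it.

Call a shape *compatible* if, for any two fans of that shape and every $i$, the $i$th shortest path of one and the $i$th longest path of the other have total length at most $L$. The following shapes are compatible:

- $(m,m,k)$;
- $(m,m,h)$ with $h\ge k/2$, when $L$ is odd;
- $(m,m-1,k-1)$, when $k\ge3$ and $L\ge4$;
- $(\beta,\lceil\beta/2\rceil,2)$, when $k=2$, since $\lceil3\beta/2\rceil\le L$.

In particular, every optimal shape is compatible.

Given a block of compatible shape with $|Z|=z$, we *assemble* a network as follows. Choose $s\in T$ and $Z_0\subseteq T\setminus\{s\}$, with $k\le|Z_0|<k+z$, so that the number of remaining nodes of $T$ is a multiple of $z$. Split these nodes into *groups* of size $z$, and place a copy of the block on each group together with $s$. If $L\ge4$, make $Z_0\cup\{s\}$ a clique. If $L\le3$, join each node of $Z_0$ to $s$ by $k$ edges.

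For the shapes listed above, the nodes of $Z_0$ then have fans of the same shape, and any two of them are joined by $k$ edge-disjoint 2-paths. Fans in different pieces are edge-disjoint and can be concatenated at $s$. So the network has $(k/2+1/\alpha)n+O(1)$ edges and serves every pair of nodes of $T$, except possibly pairs within one group.

**Theorem 2.** *Fix $k,L\ge2$ and $\rho_0<1$, and let $G$ be as assumed in this section. Let each pair of nodes of $T$ be a demand independently with probability $\rho=\rho(n)\le\rho_0$, where $\rho n\to\infty$. Then, with probability tending to 1,*
$$\gamma n-O\Big(\frac{\log(\rho n)}{\rho}\Big)\le\operatorname{opt}(D)\le\gamma n+O(1).$$
*In particular, $\operatorname{opt}(D)=\gamma n+O(\log n)$ for almost all demand sets on $T$, and the coefficient of $p$ in (7) is best possible.*

**Proof.** Put $w=\lceil4\ln(\rho n)/\rho\rceil$. For large $n$, the probability that some two disjoint $w$-sets are linked by no demand is at most
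$$\binom nw^2(1-\rho)^{w^2}\le\big((en/w)^2e^{-\rho w}\big)^w\le(\rho n)^{-2w}.$$
This tends to 0, and (9) gives the lower bound.

For the upper bound, take a block of optimal shape, and fix $s$ and $Z_0$ in advance. We use the following consequence of [11]. For fixed $z$, a random graph with fixed positive edge probability, whose order is a multiple of $z$, can be partitioned into cliques of size $z$ with probability tending to 1. Pairs fail to be demands independently, with probability at least $1-\rho_0$. So, with probability tending to 1, the groups can be chosen to contain no demand. The assembled network is then a solution.

The last assertions follow by taking $\rho=1/2$. ∎

To serve all pairs, we must also treat pairs within a group. For $k=2$, put $\beta^*=\beta$. For $k\ge3$, put $\beta^*=\alpha(m,m,h^*)$, where
$$h^*=\begin{cases}k&\text{if }L\text{ is even},\\\lceil k/2\rceil&\text{if }L=3,\\\lfloor k/2\rfloor+1&\text{if }L\ge5\text{ is odd}.\end{cases}$$

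**Theorem 3.** *Fix $k,L\ge2$, let $G$ be as assumed in this section, and let $D$ consist of all pairs of nodes of $T$. Then*
$$\Big(\frac k2+\frac1\beta\Big)n-O(1)\le\operatorname{opt}(D)\le\Big(\frac k2+\frac1{\beta^*}\Big)n+O(1).$$
*If $k=2$, or $L\le4$, or $k$ and $L$ are both odd, then $\beta^*=\beta$, and a solution within an additive constant of the optimum can be built in polynomial time.*

**Proof.** The lower bound is (9) with $w=1$.

For $k=2$, assemble the cycles of length $\beta+1$. Two nodes of one cycle are joined by two arcs of length at most $\beta\le L$, so the network is a solution.

For $k\ge3$, assemble blocks of shape $(m,m,h^*)$. Let $u$ and $v$ be distinct nodes of one group, and let $S_u$ and $S_v$ be the unions of their fans with $s$ deleted. If $S_u$ and $S_v$ have no common node, the fans are edge-disjoint, and we concatenate them.

Otherwise, $S_u\cup S_v$ is connected and has at most $2km\le kL$ edges. It is therefore a tree. Let $Q$ be its path from $u$ to $v$. A common node is within distance $m$ of both, so $Q$ has at most $2m\le L$ edges.

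From the fan at $u$, discard the path that starts with the first edge of $Q$. From the fan at $v$, discard the path that starts with the last edge of $Q$. Apart from $s$, the remaining paths at $u$ and those at $v$ lie in different components of the tree with the edges of $Q$ removed. Hence $Q$ and these $2(k-1)$ paths are pairwise edge-disjoint.

Call a path *long* if it has $m+1$ edges. If $L$ is even, no remaining path is long. If $L\ge5$ is odd, at most $2(k-h^*)\le k-1$ are long. If $L=3$, both discarded paths were long, so at most $k-2$ long paths remain. In all cases, the $k-1$ paths at $u$ can be paired with those at $v$ without pairing two long paths. Their concatenations have length at most $L$. Together with $Q$, they contain $k$ edge-disjoint $L$-paths between $u$ and $v$.

If $L\le3$ or $kL$ is odd, the shape $(m,m,h^*)$ is the optimal one. If $L=4$, then $\alpha(2,2,k)=\alpha(2,1,k-1)=2$. Finally, the block depends only on $k$ and $L$, so the network can be built in polynomial time. ∎

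This network serves every demand set on $T$. Consequently, when $\beta^*=\beta$, it is within $O(w)$ edges of the optimum for every $D$ to which (9) applies. For the problem of [8], this gives
$$\operatorname{opt}(D)=\Big(1+\frac1{\lfloor2L/3\rfloor}\Big)n+O(w)$$
for all such $D$ and every fixed $L\ge2$.

## 5. CONCLUDING REMARKS

We have obtained a partition inequality for the $k$HNDP with many sources, valid for $w$-joined partitions, whose leading coefficient is best possible for all $k$ and $L$. On the complete unit-cost graphs of Section 4, it determines the optimum up to $O(\log n)$ for almost all demand sets.

For all pairs, the coefficient remains undetermined when $k\ge3$, $L\ge5$ and $kL$ is even. Blocks of optimal shape serve all but $O(n)$ pairs, so only pairs within a block stand in the way.

The constant $C$ is large, and we do not claim that (7) defines facets. Using these inequalities in branch-and-cut would require good right-hand sides for small $p$. It would also be interesting to find the best coefficient for node-disjoint paths, for which Theorem 1 gives a lower bound.
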